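# On Superposition, Delay and Adaptivity in Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adaptive linear measurements are needed to recover a vector in $\mathbb R^n$ to within a constant factor of its best $k$-sparse approximation error. The known bounds are $O(k\log\log(n/k))$ and $\Omega(k+\log\log n)$, and we show that neither is tight. We propose Pansy, a partition-based algorithm in which searches at different stages share their measurements, and we prove a lower bound that matches it up to constant factors for all $k$ and $n$. In particular, $O(k)$ measurements suffice exactly when $k\ge(\log n)^{\Omega(1)}$. We then extend both bounds to the randomised approximation of Euclidean balls in $\ell_q$.

## 1 Introduction

Recovering a nearly sparse vector from few linear measurements is a basic task in statistical learning and signal processing. Let $x\in\mathbb R^n$ be unknown, and let $\operatorname{tail}_k(x)$ be its Euclidean norm after the $k$ entries of largest magnitude are removed. A randomised algorithm observes $\langle\phi_1,x\rangle,\dots,\langle\phi_m,x\rangle$ and must return $\hat x$ such that, for every $x$,
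$$\mathbb P\big(\|\hat x-x\|_2\le(1+\epsilon)\operatorname{tail}_k(x)\big)\ge 2/3,\tag{1}$$
where $\epsilon>0$ is a constant. If the $\phi_t$ are chosen in advance, then $\Theta(k\log(n/k))$ measurements are necessary and sufficient [Do Ba et al., 2010; Gilbert et al., 2010].

An adaptive algorithm chooses each $\phi_t$ using the earlier answers. Learning part of the position of a large entry lets it discard noise, so the next measurement reveals more. In this way Indyk et al. [2011] find one entry with $O(\log\log n)$ measurements, and achieve (1) with $O(k\log\log(n/k))$. The best lower bound we know of is $\Omega(k+\log\log n)$ [Price and Woodruff, 2013]. This leaves open whether the cost of one search must be paid $k$ times.

The answer depends on a trade-off between superposition and delay. Searches at different stages work at very different signal-to-noise ratios, so they can use different digits of one measurement. However, the unknown amplitude in a more advanced search hides the digits below it. The other searches must wait until that amplitude is known accurately enough to be subtracted.

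In this paper we resolve this trade-off. We propose *Pipelined Adaptive seNsing of SparsitY* (Pansy), and show that it solves (1) with $O(\Psi(k))$ measurements, where
$$\Psi(k):=k+\frac{kL}{\log(2k)\,\log\big(2+\min\{k,\;L/\log(2k)\}\big)},\qquad L:=\log\log n .$$
We also show that every adaptive algorithm needs $\Omega(\Psi(k))$ measurements. Finally, we carry both results over to $\ell_q$ losses.

## 2 Related Work

Of the earlier algorithms, that of Indyk et al. [2011] is closest to ours. From it we take the random partition into buckets, the repeated shrinking of a bucket using a ratio of two measurements, and an outer loop with decreasing sparsity, which goes back to Gilbert et al. [2010]. Nakos et al. [2018] improve the dependence on $\epsilon$ but keep the term $k\log\log(n/k)$. The new step here is the sharing of measurements between stages.

On the side of lower bounds, Price and Woodruff [2013] plant one spike in Gaussian noise. They show that the information gathered so far limits the signal-to-noise ratio of the next measurement. Kamath and Price [2019] treat $k$ spikes and a constant number $r$ of rounds, obtaining $\Omega(k\log^{1/r}(n/k))$ for a range of $k$. We use the same principle and a similar planted model. Our bound allows any number of rounds, and for this it needs the spikes to have unknown real amplitudes.

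The power of adaptivity is also studied in information-based complexity [Heinrich, 2024; Krieg et al., 2024, 2026]. There, Kunsch et al. [2023] and Kunsch and Wnuk [2024] approximate $\ell_p$ balls in $\ell_q$ at a cost that contains a factor $\log\log n$. Section 5 improves this factor and determines it for $p=2$.

Superposition coding, successive cancellation and cut-set bounds are classical tools of multi-user information theory [Cover and Thomas, 2006]. The view of signal levels as separate digits appears in Avestimehr et al. [2011]. We use versions of these ideas in a setting where the channel gains are unknown and the available power grows with what has been decoded.

## 3 Pansy

Pansy distributes the coordinates among $K$ *buckets* and tries to find a dominant coordinate in each. With $\lambda=L/\log(2K)$, set
$$R=\Big\lceil\frac{4\lambda}{\log(2+\min\{K,\lambda\})}\Big\rceil,\quad \ell=\big\lceil\tfrac12\log_2(2K)\big\rceil,\quad T=\min\{R,\lceil\sqrt K\rceil\},\quad H=R\ell .$$
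Each bucket passes through stages $s=1,\dots,H$. Let $w_1$ be a large constant power of two, and put
$$w_{s+1}=w_s^{10\min\{s,T\}},\qquad T_s=500\min\{s,T\},\qquad\text{so that}\quad w_s^{T_s}=w_{s+1}^{50}.$$

Coordinate $j$ receives independent uniform *labels* $d_{sr}(j)\in\{0,\dots,w_s-1\}$ for $s\le H$ and $1\le r\le T_s$. These define nested partitions. A *stage-$s$ class* is a maximal subset of a bucket whose members agree on all labels of stages before $s$. Its *leader* is the member with largest $|x_j|$, with ties broken by index.

The algorithm works with a rescaled, randomly signed copy $\xi$ of $x$, and keeps a set $P_i$ for bucket $i$. We call stage $s$ of bucket $i$ the *job* $(i,s)$. Its *amplitude* is $A_{is}=\sum_{j\in P_i}\xi_j$, taken at the start of the job. If the leader dominates $P_i$, then $\sum_{j\in P_i}\xi_jd_{sr}(j)/A_{is}$ is close to the leader's label. Labels are integers, so many of them fit into one measurement once the amplitudes are known.

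The difficulty is that each stage needs its amplitude more accurately than the last, and amplitudes are not integers. We superpose them anyway, in measurements called *pilots*. Since $A_{i,s+1}\approx A_{is}$, the estimate made at stage $s+1$ can later be used to remove $A_{is}$ from its pilot. This uncovers the lower stages in that pilot.

The schedule allows for this delay. Split the stages into $R$ *segments* of $\ell$ consecutive stages, and let $a(s)\in\{0,\dots,\ell-1\}$ be the number of stages after $s$ in its segment. Time runs in *ticks*. Bucket $i$ starts at tick $i$, its jobs follow one another, and job $(i,s)$ lasts $2^{a(s)}$ ticks. Thus at most one job of each stage starts at a given tick, and at most one ends there.

> **Algorithm 1: Pansy**
>
> 1. Assign coordinates independently and uniformly to $K$ buckets. Draw the labels, uniform signs $\eta_j$ and standard Gaussians $\gamma_j$.
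> 2. Let $P_i$ be bucket $i$. Measure $\nu_i=\sum_{j\in P_i}\gamma_jx_j$, and write $\xi_j=\eta_jx_j/|\nu_i|$ for $j\in P_i$ (zero if $\nu_i=0$).
> 3. At each tick:
>    - **(a) Pilots.** For each starting job with $a(s)=0$, measure $\hat A_{is}=A_{is}$ directly. In each segment the other starting jobs, if any, share one pilot $Y=\sum w_s^9A_{is}$.
>    - **(b) Cancellation.** For each ending job with $a(s)\ge1$ and pilot $Y$, set
>    $$\hat A_{is}=w_s^{-9}\Big(Y-\sum w_{s'}^9\hat A_{i',s'+1}\Big),\tag{2}$$
>    summing over the jobs $(i',s')$ in $Y$ with $s'>s$.
>    - **(c) Freezing.** If an ending job has $|\hat A_{is}|<1/w_s$, *freeze* its bucket. A frozen bucket never changes $P_i$, but continues with (a) and (b).
>    - **(d) Labels.** For $1\le r\le500T$, measure
>    $$Y_r=\sum_{(i,s)}\frac{w_s^3}{\hat A_{is}}\sum_{j\in P_i}\xi_jd_{sr}(j),\tag{3}$$
>    summing over unfrozen ending jobs with $r\le T_s$. Each unfrozen ending job keeps those $j\in P_i$ with $d_{sr}(j)=\operatorname{round}(Y_r/w_s^3)\bmod w_s$ for all $r\le T_s$.
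> 4. Return the elements of those $P_i$ that are singletons.

Step (b) uses only estimates that are already available. Indeed, $1\le a(s')<a(s)$, so jobs $(i',s')$ and $(i',s'+1)$ together last $\frac32 2^{a(s')}<2^{a(s)}$ ticks.

## 4 Complexity Formalisation and Analysis

Algorithms are Borel measurable, receive exact real answers, and make at most $m$ measurements on every run. Let $m^*_\epsilon(k,n)$ be the least $m$ for which (1) can be achieved. Logarithms are natural unless marked, and $\|\cdot\|$ is the Euclidean or operator norm.

**Theorem 1.** *For every fixed $\epsilon>0$, all $n\ge16$ and all $1\le k\le n$, we have $m^*_\epsilon(k,n)=\Theta(\Psi(k))$, with constants depending only on $\epsilon$.*

The proof has two parts. Proposition 2 shows that Pansy finds large coordinates, and Proposition 3 shows that they cannot be found more cheaply. Appendix B gives the standard reductions from these statements to (1).

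We will use that, if $k'/k\in[1/u,u]$, then
$$\Psi(k')/k'\le\log_2^2(4u)\,\Psi(k)/k.\tag{4}$$
This holds because each logarithm in the denominator of $\Psi$ changes by a factor of at most $\log_2(4u)$.

### 4.1 Upper bound

Call $j$ *$\kappa$-heavy* if $x_j\ne0$ and $\operatorname{tail}_\kappa(x)^2\le\kappa x_j^2$.

**Proposition 2.** *For every $\delta>0$ there is a $w_1$ such that, for all integers $\kappa\ge1$, Pansy with $K=w_1^{25}\kappa$ makes $O_\delta(\Psi(\kappa))$ measurements and returns any given $\kappa$-heavy coordinate with probability at least $1-\delta$.*

*Proof.* **Cost.** We have $2^\ell\le3\sqrt K$. Step (a) makes at most $2(K+2^\ell)$ measurements per segment. There are at most $K+R2^\ell$ ticks, so step (d) makes at most $500T(K+3R\sqrt K)=O(KR)$ measurements. The total is $O(KR)=O(\Psi(K))$, and (4) applies.

For correctness, the idea is that errors spread only to lower stages, while errors at high stages are very rare. Fix the assignment to buckets and put $d_{s0}\equiv w_s$. The *stage-$s$ sums* of a bucket are the quantities $\sum_{j\in P}\xi_jd_{sr}(j)/w_s$, over its stage-$s$ classes $P$ and $0\le r\le T_s$. Define the events:

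- $\mathcal B_{is}$: every sum of bucket $i$ of stage at most $s$ has magnitude at most $w_s$.
- $\mathcal L_{is}$: in every stage-$s$ sum of bucket $i$, the sum of the terms other than the leader's has magnitude at most $w_s^{-10}$.

A moment computation in Appendix B.1 shows, with $\pi_s=w_s^{-1/3}$, that
$$\mathbb P(\mathcal B_{is}^c)\le\pi_s\quad(s\ge1),\qquad \mathbb P(\mathcal L_{is}^c)\le\pi_s\quad(s\ge2).\tag{5}$$
It also gives the second bound for $s=1$ if the bucket is *dominated*. This means that its leader $j$ has $x_j\neq 0$ and the rest of the bucket has norm at most $w_1^{-12}|x_j|$.

Call a job *accurate* if $|\hat A_{is}-A_{is}|\le w_s^{-6}$. Call it *faithful* if it ends with its bucket frozen, or keeps the leader of $P_i$.

**Lower stages.** Suppose $s'<s$ and $\mathcal B_{i's}$ holds. Then job $(i',s')$ contributes at most $w_{s'}^9w_s$ in magnitude to a pilot, and at most $w_{s'}^5w_s$ to (3). Over all $s'<s$, these contributions total at most $w_s^2$.

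**Decoding labels.** Suppose an unfrozen job $(i,s)$ is accurate and $\mathcal L_{is}$ holds. Then $P_i\ne\emptyset$, as the bucket would otherwise be frozen. If $j$ is the leader, the job's term in (3) differs from $w_s^3d_{sr}(j)$ by at most
$$w_s^5\,(w_s^{-6}+2w_s^{-10})\le3/w_s.$$
Now suppose that all jobs of stage at least $s$ ending at this tick are accurate and satisfy their events $\mathcal L$, and that $\mathcal B_{i's}$ holds for the lower ones. Since $w_s^4$ divides $w_{s'}^3$ for $s'>s$,
$$Y_r=w_s^3d_{sr}(j)+(\text{a multiple of }w_s^4)+(\text{an error of magnitude at most }w_s^2+1).$$
Hence $(i,s)$ is faithful.

**Decoding amplitudes.** Suppose each higher job $(i',s')$ in the pilot of $(i,s)$ is faithful, $(i',s'+1)$ is accurate, and $\mathcal L_{i's'}$ and $\mathcal L_{i',s'+1}$ hold. Then $|A_{i's'}-A_{i',s'+1}|\le2w_{s'}^{-10}$, since the two sets are equal or have the same leader. Such a job therefore leaves a residual of at most $3/w_{s'}$ inside the bracket in (2). If also $\mathcal B_{i's}$ holds for the lower jobs, then
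$$|\hat A_{is}-A_{is}|\le(w_s^2+1)w_s^{-9}\le w_s^{-6}.$$

**Failure probabilities.** Let $e_s$ and $f_s$ be the largest probabilities, over $i$, that job $(i,s)$ is inaccurate and unfaithful respectively. Union bounds give
$$e_s\le s\pi_s+\sum_{s'>s}(e_{s'}+f_{s'}+2\pi_{s'})\quad(s\ge1),\qquad f_s\le s\pi_s+\sum_{s'\ge s}(e_{s'}+\pi_{s'})\quad(s\ge2).$$
Since $w_{s+1}\ge w_s^{10}$, downward induction yields $e_s\le w_s^{-1/4}$ and $f_s\le2w_s^{-1/4}$ for large $w_1$. The latter bound also applies to the first job of a dominated bucket.

**Finding a heavy coordinate.** Let $j$ be $\kappa$-heavy. It shares its bucket with another of the $\kappa$ largest entries with probability at most $\kappa/K$. The other entries in its bucket have expected squared norm at most $\kappa x_j^2/K$. So $j$ leads a dominated bucket $i$ except with probability $2/w_1$. In that case $|\xi_j|\ge1/(2|N|)$ for a standard Gaussian $N$, and so $|\xi_j|\ge2/w_1$ except with probability $4/w_1$.

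Except with a further probability $O(w_1^{-1/4})$, all jobs of bucket $i$ are accurate and faithful, and all $\mathcal L_{is}$ hold. By induction on $s$ we then have $j\in P_i$ and $|\hat A_{is}|\ge1/w_1$, so the bucket is never frozen. It ends as the stage-$(H+1)$ class of $j$. This class is a singleton except with probability $nw_{H+1}^{-50}$.

It remains to bound this probability. As $H\ge T$,
$$\log w_{H+1}\ge 10^H\,T!\,T^{H-T}\ge(3T)^H.$$
Also $R\ge\max\{1,\sqrt\lambda\}$, so $\log(3T)\ge\frac12\log(2+\min\{K,\lambda\})$. With $\ell\ge\frac12\log(2K)$ this gives $H\log(3T)\ge L$. Hence $w_{H+1}\ge n$, and $nw_{H+1}^{-50}\le1/w_1$. Taking $w_1$ large completes the proof. ∎

### 4.2 Lower bound

We use the following *planted model*. Take $k$ blocks of $M=\lfloor n/k\rfloor$ coordinates and set any others to zero. Let $x=x^\circ+\zeta$, where $x^\circ$ has one spike in block $i$, at a uniform position $J_i$ and with amplitude $\alpha_i\sim N(0,1)$. The noise is $\zeta\sim N(0,\sigma^2\mathrm{Id}/M)$ on the blocks, and all these variables are independent.

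**Proposition 3.** *Fix $\sigma\in(0,1]$. If an algorithm makes $m\ge k$ measurements and, with probability at least $1/4$, guesses at least $k/2$ of the $J_i$ correctly, then $m=\Omega_\sigma(\Psi(k))$.*

We first set up the proof. We may assume that $m\le kL$ and that $L\ge C_0\log(2k)$ for a large $C_0=C_0(\sigma)$, since the claim is immediate otherwise. By fixing its random seed we may take the algorithm to be deterministic. By Gram–Schmidt we may take the $\phi_t$ to be orthonormal in $\mathbb R^{kM}$. The rescaled answers are then
$$y_t=\langle u_t,\alpha\rangle+g_t,\qquad u_{ti}=\sigma^{-1}\sqrt M\,\phi_t(i,J_i),\tag{6}$$
where the $g_t$ are independent standard Gaussians, independent of $(J,\alpha)$.

Append at least one further step of the form (6), with fresh noise $g_t$ and with $\phi_t$ equal to $k^{-1/2}$ on the guessed positions and zero elsewhere. At the cost of doubling $m$, the number of steps is now a power of two, which we again call $m$. Define
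$$\Lambda_t=\mathrm{Id}+\sum_{s\le t}u_su_s^\top,\qquad \Lambda_t^S=\big((\Lambda_t^{-1})_{SS}\big)^{-1},\qquad p_{ti}=\log\max\{1,|u_{1i}|,\dots,|u_{ti}|\},$$
with $\|\Lambda_t^\emptyset\|=1$. Thus $\Lambda^S_t$ is the posterior precision of $\alpha_S$ given the positions, and $p_{ti}$ records how strongly spike $i$ has been measured. Note that $(\Lambda_t)_{ii}\le(m+1)e^{2p_{ti}}$. We write $\|z\|_\Lambda^2=z^\top\Lambda z$.

Divide the range of $p_{ti}$ into *bands* $(\beta_h,\beta_{h+1}]$, $h=1,\dots,B$, where
$$G=100\min\{m/k,\,k\},\qquad\beta_h=C_\sigma m^2G^{h-1},\qquad B=\lfloor L/(2\log G)\rfloor .$$
Here $C_\sigma$ is large enough for Lemma 4 below, and also ensures $e^{\beta_1}\ge100m^3$. We use the latter freely to absorb polynomial factors.

For large $C_0$ we have $B\ge L/(4\log G)$ and $\beta_{B+1}\le e^{3L/4}<\frac12\log(M/k)$. Every correctly guessed spike therefore has $p_{mi}>\beta_{B+1}$. Let
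$$W_{ih}=\{t\in[m]:\beta_h<p_{ti}\le\beta_{h+1}\}.$$
For each $i$ these are disjoint, possibly empty, intervals of time.

The first lemma is a cut-set bound. It says that spikes can be measured strongly only after enough precision has been obtained about their amplitudes.

**Lemma 4.** *With probability at least $0.9$, simultaneously for all $(t_1,\dots,t_k)\in[m]^k$ and with $S_t=\{i:t_i>t\}$,*
$$\sum_{i=1}^k\log(1+u_{t_i,i}^2)\le\beta_1+\sum_{t=1}^m\log\|\Lambda_t^{S_t}\|.\tag{7}$$

*Proof.* Fix $(t_i)$. Let $U_t$ have rows $u_1,\dots,u_t$. Let $F_t$ consist of its columns in $S_t$, and $E_t$ of the remaining columns. Put $\Sigma_t=\mathrm{Id}+E_tE_t^\top$. Let $c\in\mathbb R^t$ minimise $c^\top\Sigma_tc$ subject to $c_t=1$, let $\tau_t^2$ be the minimum, and set $\tilde y_t=c^\top y_{\le t}/\tau_t$. Both $c$ and $\tau_t$ depend only on $y_{<t}$ and on the $J_i$ with $t_i\le t$.

Define a second law $\mathbb Q$ for $(J,y)$ as follows. At step $t$, first draw uniformly the $J_i$ with $t_i=t$. Then draw $y_t$ so that $\tilde y_t$ is standard Cauchy. The unit vector $\phi_{t_i}$ is determined before $J_i$ is drawn, so
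$$\mathbb E_{\mathbb Q}\prod_i(1+u_{t_i,i}^2)\le(1+\sigma^{-2})^k.$$

Under the true law, $y_t$ given $(J,y_{<t})$ is Gaussian. Its variance is at least $\tau_t^2$, by (A4) of Appendix A and $\mathrm{Id}+U_tU_t^\top\succeq\Sigma_t$. Hence $d\mathbb P/d\mathbb Q\le\prod_t2(1+\tilde y_t^2)$. Markov's inequality and a union bound over $(t_i)$ now show that, with probability at least $0.95$,
$$\prod_i(1+u_{t_i,i}^2)\le20\,m^k(1+\sigma^{-2})^k\,2^m\prod_t(1+\tilde y_t^2)\quad\text{for all }(t_i).$$

The Woodbury identity gives $\Lambda_t^{S_t}=\mathrm{Id}+F_t^\top\Sigma_t^{-1}F_t$. Also $\|\Sigma_t^{-1/2}E_t\|\le1$ and $\|\Sigma_t^{-1/2}\|\le1$. By Cauchy–Schwarz,
$$|\tilde y_t|\le\|\Sigma_t^{-1/2}y_{\le t}\|\le\|\Lambda_t^{S_t}\|^{1/2}\,(2\|\alpha\|+\|g\|).$$
With probability at least $0.95$ we have $\|\alpha\|^2+\|g\|^2\le40m$, and then $1+\tilde y_t^2\le201m\|\Lambda_t^{S_t}\|$. Taking logarithms gives (7). ∎

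Fix an outcome on which (7) holds and at least $k/2$ guesses are correct. The rest of the argument is deterministic.

A *certificate* for band $h$ at time $t$ is a vector $v\in[-1,1]^k$, supported on $\{i:t\in W_{ih}\}$, with $\|v\|_{\Lambda_t^{-1}}\le e^{-18\beta_h}$. It describes an accurately known combination of the amplitudes currently in that band.

**Lemma 5.** *Suppose $m\le kB$. For each $h$ there is an $N_h\times k$ matrix $V_h$ whose rows are certificates for band $h$ and which has an $N_h\times N_h$ minor equal to $\pm1$. Moreover, $\sum_hN_h\ge kB/4$.*

*Proof.* Fix $h$, write $\beta=\beta_h$, and start with $S=[k]$. At each time $t=1,\dots,m$, do the following.

1. Delete from $S$ every $i$ with $p_{ti}>\beta_{h+1}$. We say that these spikes *escape*.
2. While $\|\Lambda_t^S\|>e^{40\beta}$, take a top eigenvector $v$ of $\Lambda_t^S$, scaled so that $\|v\|_\infty=v_i=1$ for some $i$. Record $v$, extended by zeros, and delete $i$.

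At the end of time $m$, delete all remaining spikes.

A recorded vector has $\|v\|_{\Lambda_t^{-1}}\le\sqrt k\,e^{-20\beta}$. If $p_{tj}\le\beta$, then
$$|v_j|\le(\Lambda_t)_{jj}^{1/2}\,\|v\|_{\Lambda_t^{-1}}\le\sqrt{k(m+1)}\,e^{-19\beta}.$$
Since $\Lambda_t^{-1}\preceq\mathrm{Id}$, setting these entries to zero produces a certificate. Each certificate equals one at its own deleted index and vanishes at all earlier ones. This gives the required minor.

Let $n_h$ be the number of escapes. Apply (7) with the deletion times, and write $S_t(h)$ for the resulting sets. A spike escaping at time $t$ has $|u_{ti}|>e^{G\beta_h}$, so
$$2Gn_h\le\frac{\beta_1}{\beta_h}+\sum_t b_{th},\qquad b_{th}:=\beta_h^{-1}\log\|\Lambda_t^{S_t(h)}\|\le40 .$$
Since $\Lambda_t^S\preceq(\Lambda_t)_{SS}$, we also have
$$b_{th}\le\frac{\beta_1}{\beta_h}+\sum_{i:\,p_{ti}\le\beta_{h+1}}\min\Big\{40,\frac{2p_{ti}}{\beta_h}\Big\}.$$
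Sum this over $h$. Each spike contributes at most $40$ from the first band in which it appears, and at most $4$ from all later bands. Hence $\sum_hb_{th}\le46\min\{B,k\}$, and
$$\sum_hn_h\le\frac{24\,m\min\{B,k\}}{G}\le\frac{kB}4,$$
where the last step uses $m\le kB$. In every band, each correctly guessed spike is deleted by rule 1 or rule 2. So $N_h+n_h\ge k/2$, which proves the lemma. ∎

The last lemma limits how many certificates $m$ measurements can supply.

**Lemma 6.** *We have $kB\le324\,m(\log_2k+3)$.*

*Proof.* Assume $m\le kB$, as there is otherwise nothing to prove. For a dyadic interval $I\subseteq[m]$, let
$$D_{hI}=\{i:\emptyset\ne W_{ih}\subseteq I\}.$$
Let $X_{hI}\subseteq D_{hI}$ consist of the spikes for which $I$ is the smallest dyadic interval containing $W_{ih}$. For fixed $h$, the sets $X_{hI}$ are disjoint. They are also disjoint for fixed $I$. Indeed, for $i\in X_{hI}$ the interval $W_{ih}$ contains the last point of the left half of $I$, or equals $I$ when $|I|=1$.

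**Distributing the certificates.** Put $\Gamma_h=\mathrm{Id}+e^{32\beta_h}V_h^\top V_h$. By Lemma 5 and Cauchy–Binet, $\det\Gamma_h\ge e^{32\beta_hN_h}$. Also $\|\Gamma_h\|\le e^{33\beta_h}$.

Restrict $\Gamma_h$ to $D_{hI}$, and let $\Gamma_{hI}$ be the Schur complement of this restriction onto $X_{hI}$. The set $D_{hI}\setminus X_{hI}$ is the disjoint union of the sets $D_{hI'}$ for the two halves $I'$ of $I$. Also, $V_h$ vanishes on the columns outside $D_{h,[m]}$. Applying (A2) and (A3) recursively therefore gives
$$\det\Gamma_h\le\prod_I\det\Gamma_{hI}.$$
Let $r_{hI}$ count the eigenvalues of $\Gamma_{hI}$ above $e^{4\beta_h}$. Taking logarithms, $32N_h\le4k+33\sum_Ir_{hI}$, and so
$$\sum_{h,I}r_{hI}\ge kB/9.\tag{8}$$

**Bounding one interval.** Fix $I=\{s+1,\dots,t\}$ and a set $\mathcal H$ of bands. Call spike $i$ *excluded* if $t+1\in W_{ih}$ for some $h\in\mathcal H$. For $h\in\mathcal H$, take the span of the $r_{hI}$ top eigenvectors of $\Gamma_{hI}$, and let $Z_h\subseteq\mathbb R^{X_{hI}}$ be its subspace of vectors vanishing on excluded spikes. We claim that
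$$\sum_{h\in\mathcal H}\dim Z_h\le\min\{|I|,k\}.\tag{9}$$

The bound $k$ follows from disjointness. If the sum exceeds $|I|$, there is a nonzero $z=\sum_hz^{(h)}$, with $z^{(h)}\in Z_h$, that is orthogonal to $u_{s+1},\dots,u_t$. Scale it so that $\max_he^{\beta_h}\|z^{(h)}\|=1$. Fix an $h$ attaining the maximum and write $\beta=\beta_h$.

Every $i\in X_{h'I}$ has $p_{si}\le\beta_{h'}$. Hence, for all $t'\in I$,
$$\|z\|_{\Lambda_{t'}}=\|z\|_{\Lambda_s}\le\sum_i|z_i|\,(\Lambda_s)_{ii}^{1/2}\le k\sqrt{m+1}.$$

Let $z'$ agree with $z$ on $D_{hI}$ and vanish elsewhere, and let $v$ be a row of $V_h$. If the time of $v$ lies outside $I$, then $\langle v,z'\rangle=0$. Otherwise
$$|\langle v,z\rangle|\le k\sqrt{m+1}\,e^{-18\beta}.$$
In this second case, consider any $i$ with $v_i(z_i-z_i')\ne0$. The interval $W_{ih}$ meets $I$ but is not contained in it. It cannot contain $t+1$, since $i$ is not excluded, so it contains $s$. The band $h'$ with $i\in X_{h'I}$ then satisfies $h'>h$, and so $|z_i|\le e^{-100\beta}$.

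Together these bounds give $\|V_hz'\|\le e^{-17\beta}$. As $z'$ agrees with $z^{(h)}$ on $X_{hI}$, (A2) yields
$$e^{2\beta}\le (z^{(h)})^\top\Gamma_{hI}\,z^{(h)}\le\|z'\|^2+e^{32\beta}\|V_hz'\|^2\le k+1.$$
This contradiction proves (9).

**Averaging.** Put each band in $\mathcal H$ independently with probability $q=1/18$. Whether a spike in $X_{hI}$ is excluded depends on at most one band, and that band differs from $h$. Taking expectations in (9),
$$\sum_h\big(q\,r_{hI}-q^2|X_{hI}|\big)\le\min\{|I|,k\}.$$
Now sum over $I$. By (8), the left side is at least $kB(q/9-q^2)=kB/324$. On the right, each dyadic length up to $k$ contributes $m$, and the larger lengths together contribute at most $2m$. ∎

*Proof of Proposition 3.* Write $\rho=m/k\ge1$ and $\mu=L/\log(2k)\ge1$. Lemma 6 and $B\ge L/(4\log G)$ give
$$\rho\,\log(100\min\{\rho,k\})=\Omega(\mu).$$
If $\rho\ge\mu$ the claim is immediate. Otherwise $\min\{\rho,k\}\le\min\{\mu,k\}$, so $\rho=\Omega\big(\mu/\log(2+\min\{k,\mu\})\big)$, as required. ∎

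The formula in Theorem 1 is simpler in particular ranges of $k$. For any fixed $c\in(0,1)$ it reads as follows.

| Sparsity | Order of $m^*_\epsilon(k,n)$ |
|---|---|
| $k\le L$ | $kL/\log^2(2k)$ |
| $L\le k\le\exp(L^{c})$ | $kL/\big(\log(2k)\log(2L)\big)$ |
| $k\ge(\log n)^{c}$ | $k$ |

A cost of order $kL$ is thus necessary only for bounded $k$. On the other hand, the cost $k+L$ cannot be achieved in general: for $k\approx L$ the complexity is of order $L^2/\log^2L$.

## 5 Extension to $\ell_q$ Losses

We now consider recovering $x$ with $\|x\|_p\le1$ under the loss $\mathbb E\|\hat x-x\|_q$. For $p\le2$, the method of Kunsch and Wnuk [2024] reaches error $k^{1/q-1/p}$ with $O(k\log\log n)$ measurements. We keep their device of searching at several sensitivities, and use Pansy for each search.

**Corollary 7.** *Fix $1\le p\le2$ and $p<q<\infty$, and let $n\ge 16$ and $1\le k\le n/2$. Error at most $k^{1/q-1/p}$ is achievable with $O(\Psi(k))$ adaptive measurements. For $p=2$, there is a $c_q>0$ such that error $c_qk^{1/q-1/2}$ requires $\Omega(\Psi(k))$ measurements.*

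*Proof.* Apply Proposition 2 independently with $\kappa_r=\lceil k2^{-r}\rceil$ for $0\le r\le\log_2k$, taking $\delta=2^{-q/p}$. Measure the returned coordinates and set the others to zero. By (4), the cost is $O(\Psi(k))$.

Since $\operatorname{tail}_\kappa(x)^2\le\kappa^{1-2/p}$, any coordinate with $|x_j|^p\ge1/\kappa$ is $\kappa$-heavy. So a coordinate with $2^r/k\le|x_j|^p<2^{r+1}/k$ is missed with probability at most $\delta^{r+1}$. Each coordinate, including those with $|x_j|^p<1/k$, therefore contributes at most $|x_j|^pk^{1-q/p}$ to $\mathbb E\|\hat x-x\|_q^q$. This proves the upper bound.

Now let $p=2$. For $2m\le n$, the error with $m$ measurements is at least $1/30$ times the minimum of $\|x\|_q/\|x\|_2$ over any given $2m$-dimensional subspace [Kunsch, 2016; see also Krieg et al., 2024]. A coordinate subspace gives $\frac1{30}(2m)^{1/q-1/2}$, so $m\ge k$ when $c_q$ is small.

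Apply the algorithm to $x/(5\sqrt k)$ in the planted model, and rescale its output. The input lies in the unit ball with probability at least $0.9$. Also $\mathbb E\|\zeta\|_q^q=O_q(\sigma^qk)$. For small $c_q$ and $\sigma$, Markov's inequality gives $\|\hat x-x^\circ\|_q^q\le200^{-q}k/4$ with probability at least $1/2$. The decoding in Appendix B.3 and Proposition 3 then complete the proof. ∎

## 6 Conclusions

We have determined the measurement complexity of adaptive sparse recovery, for every constant approximation factor, up to constant factors. Pansy attains it by sharing measurements between searches and cancelling their interference later. The lower bound shows that the resulting delay cannot be avoided. Our algorithm uses exact measurements, many rounds and large constants. The optimal dependence on $\epsilon$, the full trade-off with the number of rounds, and a matching lower bound in Corollary 7 for $p<2$ remain open.

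## A Standard Inequalities and Identities

**(A1) Khintchine's inequality.** For independent uniform signs, $\mathbb E(\sum_j\eta_jc_j)^4\le3(\sum_jc_j^2)^2$.

**(A2) Schur complements.** Let $\Gamma$ be positive definite and indexed by a disjoint union $X\cup Y$. Its Schur complement onto $X$ is $\Gamma'=((\Gamma^{-1})_{XX})^{-1}$. It satisfies $\det\Gamma=\det\Gamma'\det\Gamma_{YY}$, and $z^\top\Gamma'z$ is the minimum of $\bar z^\top\Gamma\bar z$ over all extensions $\bar z$ of $z\in\mathbb R^X$.

**(A3) Fischer's inequality.** In the same setting, $\det\Gamma\le\det\Gamma_{XX}\det\Gamma_{YY}$.

**(A4) Sequential Gaussian regression.** In model (6), given $(J,y_{<t})$, the vector $\alpha$ is Gaussian with covariance $\Lambda_{t-1}^{-1}$. Hence $y_t$ is conditionally Gaussian with variance
$$1+u_t^\top\Lambda_{t-1}^{-1}u_t=\frac{\det\Lambda_t}{\det\Lambda_{t-1}}=\min_{c:\,c_t=1}c^\top(\mathrm{Id}+U_tU_t^\top)c .$$

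## B Proof Details of Theorem 1

### B.1 Bounding the probabilities in (5)

Let $\xi$ denote the rescaled vector restricted to one nonzero bucket. Its norm is the reciprocal of the magnitude of a standard Gaussian. So $\|\xi\|^2\le w_s$ except with probability $w_s^{-1/2}$. Condition on Gaussians $\gamma_j$ for which this holds. The signs and labels remain independent.

For each stage and each $r$, (A1) shows that the fourth powers of the sums over all classes have total expectation at most $3\|\xi\|^4\le3w_s^2$. Hence $\mathcal B_{is}$ fails with conditional probability at most $3s(T_s+1)w_s^{-2}$.

For a class $P$, let $P^-$ be $P$ without its leader. Then
$$\|\xi_{P^-}\|^4\le\sum_{j\in P}\xi_j^2\big(\|\xi_P\|^2-\xi_j^2\big)=\sum_{j\ne j'\in P}\xi_j^2\xi_{j'}^2 .$$
For $s\ge2$, two coordinates share a stage-$s$ class with probability at most $w_{s-1}^{-T_{s-1}}=w_s^{-50}$. Thus $\mathbb E\sum_P\|\xi_{P^-}\|^4\le w_s^{-48}$. By (A1) and Markov's inequality, $\mathcal L_{is}$ fails with conditional probability at most $3(T_s+1)w_s^{-8}$.

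For $s=1$ and a dominated bucket $P$, we have $\|\xi_{P^-}\|^2\le w_1^{-23}$. Chebyshev's inequality bounds the conditional failure probability by $501w_1^{-3}$.

Since $T_s\le500s$ and $w_s\ge w_1^{10^{s-1}}$, each unconditional failure probability is at most $w_s^{-1/3}$ for large $w_1$.

### B.2 From Proposition 2 to the upper bound

We may assume $\epsilon\le1$. Put
$$k_r=k8^{-r},\qquad\epsilon_r=\epsilon2^{-r-1},\qquad\kappa_r=\lceil k_r/\epsilon_r\rceil.$$
For $r=0,1,\dots$ while $k_r\ge1$, apply Proposition 2 with $\kappa_r$ and $\delta=1/40$ to $x^{(r)}$. Here $x^{(r)}$ is $x$ with all previously returned coordinates set to zero. Finally, measure every returned coordinate and set the other entries of $\hat x$ to zero. By (4), the total cost is $O_\epsilon(\Psi(k))$.

Let $\mathcal E_0$ index the $k$ largest entries of $x$, and let $\Delta_r$ be the squared norm of $x^{(r)}$ outside $\mathcal E_r$. Let $\mathcal E_{r+1}$ consist of those $j\in\mathcal E_r$ that satisfy $x_j^2>\epsilon_r\Delta_r/k_r$ and are not returned in round $r$.

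Suppose $|\mathcal E_r|\le k_r$. Then every $j\in\mathcal E_r$ above this threshold is $\kappa_r$-heavy for $x^{(r)}$, so the conditional expectation of $|\mathcal E_{r+1}|$ is at most $\delta|\mathcal E_r|$. Moreover, $\Delta_{r+1}\le(1+\epsilon_r)\Delta_r$.

By Markov's inequality, $|\mathcal E_r|\le k_r$ first fails at index $r\ge1$ with probability at most $(8\delta)^r$. These probabilities sum to at most $1/4$. If it never fails, the final set $\mathcal E_r$ is empty, and
$$\|\hat x-x\|^2\le\prod_r(1+\epsilon_r)\,\Delta_0\le e^{\epsilon}\operatorname{tail}_k(x)^2 .$$
This implies (1).

### B.3 From Proposition 3 to the lower bound

On $k$-sparse inputs, (1) requires exact recovery. Take standard Gaussian entries on a fixed support of size $k$. After fewer than $k$ measurements the posterior is Gaussian on an affine space of positive dimension, so exact recovery has probability zero. Hence $m\ge k$.

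In the planted model, $\operatorname{tail}_k(x)\le\|\zeta\|$, and $\|\zeta\|^2\le10\sigma^2k$ with probability at least $0.9$. For small $\sigma=\sigma(\epsilon)$, (1) therefore implies, with $q=2$,
$$\mathbb P\big(\|\hat x-x^\circ\|_q^q\le200^{-q}k/4\big)\ge1/2.\tag{10}$$

Assume (10) for any $q\ge2$, and guess $J_i$ to be the position of the largest entry of $|\hat x|$ in block $i$. A wrong guess forces an entry of $\hat x-x^\circ$ in that block to have magnitude at least $|\alpha_i|/2$. On the event in (10), there are therefore at most $k/4$ wrong guesses among the blocks with $|\alpha_i|\ge1/100$. By Markov's inequality, at most $k/4$ blocks have $|\alpha_i|<1/100$, except with probability $0.04$.

So at least $k/2$ guesses are correct with probability greater than $1/4$, and Proposition 3 gives $m=\Omega(\Psi(k))$. This completes the proof of Theorem 1. ∎
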